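# A short convergence proof for a primal reformulation of bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorems of Helou, Santos and Simões for their Nonsmooth Bilevel Optimization Algorithm are given a short, elementary proof. The hypotheses are theirs: the joint constraint set is compact, and the lower-level problem is smooth and convex, with a unique solution that depends continuously on the upper-level variable. Limit points of the iterates are shown to be global solutions of the bilevel problem when the subproblems are solved globally, and local solutions when the subproblems are solved over balls of a fixed radius. Under these hypotheses, the Mangasarian-Fromovitz constraint qualification required in the original theorems is unnecessary.

**Keywords** Bilevel optimization · Penalty functions · Optimal value function

**Mathematics Subject Classification** 90C30 · 90C26 · 65K05

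## 1 Introduction

This note concerns *bilevel optimization*, in which a *leader* chooses $x$ knowing that a *follower* will answer with a solution $y$ of a problem parameterized by $x$. Such problems are usually converted into one-level problems before being solved. The *optimal value reformulation* [11,13] does so through an implicitly defined constraint. The *KKT reformulation* is explicit, but it introduces multipliers, and its local minimizers may fail to solve the original problem locally [2].

A third possibility is to penalize the follower's constraints and impose stationarity of the penalized objective, an idea that goes back at least to [1,6]. Helou, Santos and Simões [5] developed it with a smooth version of their penalty function from [4], and called the resulting method NoBOA. Their main results state that, for a convex follower with a unique and continuous response and a compact constraint set, the method recovers global solutions [5, Theorems 1 and 2] and local solutions [5, Theorem 3]. The proof, which is the only one we know of, rests on six lemmas and a proposition. It extracts Fritz John multipliers in the limit and then invokes the Mangasarian-Fromovitz constraint qualification (MFCQ).

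Our main contribution is a single short proof of the global and local results that involves no multipliers. The penalty function is nonconvex, but each of its relevant stationary points minimizes an *ordinary convex penalty function*. This yields one inequality, (4) below, which shows both that the penalty parameter vanishes and that limit points are optimal for the follower. As a consequence, MFCQ can be deleted from the theorems, the standing assumptions of [5] being kept.

The second contribution concerns a step left open in [5]. The global result is obtained there by applying [5, Proposition 1] at every feasible point. That proposition requires a shift parameter $\rho$ to exceed the follower's optimal value at the point, whereas the algorithm only makes $\rho$ exceed the follower's objective at the iterates. By comparing two points of equal infeasibility, we prove the required approximation property for every $\rho$.

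Several ingredients are borrowed. That the minimum of an exterior penalty function underestimates the constrained minimum is classical [3]. Passing to the limit in an optimal value inequality is a familiar device in the approximation of bilevel problems; see [7] for a general scheme and [8,12] for recent penalty-based formulations. From [5] we keep the segment argument for boundedness, the first assertion of Lemma 2, the use of global minimizers of the penalty function as competitors, the stabilization of $\rho$, and the final comparison of objective values. All of these are proved below.

**ROADMAP** Section 2 fixes the hypotheses and the penalty function. Section 3 contains the complete proof. Section 4, which is not needed for it, examines the role of the hypotheses, and Sect. 5 concludes.

**NOTATION** We write $\|\cdot\|$ for the Euclidean norm, $a_+$ for the componentwise positive part of $a$, and $\nabla_y$ for the gradient in $y$.

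## 2 Preliminaries

Let $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$, and let $C$, $c^{\rm in}$ and $c^{\rm eq}$ be vector-valued functions. Put

$$X:=\{x: C(x)\le 0\},\qquad \Omega(x):=\{y: c^{\rm in}(x,y)\le 0,\ c^{\rm eq}(x,y)=0\}.$$

The problem under study is

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in\mathcal R(x):=\operatorname*{arg\,min}_{z\in\Omega(x)}f(x,z). \tag{P}$$

The following hypotheses are all implied by those of [5, Sect. 2], under which the theorems of that paper are stated.

- **(A1)** $F$ and $C$ are continuous, and $f$, $c^{\rm in}$, $c^{\rm eq}$ are of class $C^1$. For $x\in X$, the functions $f(x,\cdot)$ and $c^{\rm in}_i(x,\cdot)$ are convex and the functions $c_j^{\rm eq}(x,\cdot)$ are affine.
- **(A2)** The set $\mathcal S:=\{(x,y):x\in X,\ y\in\Omega(x)\}$ is nonempty and compact, and $\Omega(x)\ne\emptyset$ for every $x\in X$.
- **(A3)** For every $x\in X$, the set $\mathcal R(x)$ consists of a single point $y(x)$.
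- **(A4)** $\mathcal R$ is upper semicontinuous on $X$. Given (A3), this means that $y(\cdot)$ is continuous on $X$.

The set $X$ is compact, being the projection of $\mathcal S$. The follower's optimal value $\varphi(x):=f(x,y(x))$ is bounded on $X$ by (A2) and continuous on $X$ by (A4).

Infeasibility for the follower is measured by the $C^1$ function

$$v(x,y):=\|c^{\rm in}(x,y)_+\|^2+\|c^{\rm eq}(x,y)\|^2 .$$

For $x\in X$, the function $v(x,\cdot)$ is convex and nonnegative, and it vanishes exactly on $\Omega(x)$. Given $\tau>0$ and $\rho\in\mathbb R$, the penalty function of [5] is

$$\Theta_{\tau,\rho}:=\mu^2\,(f-\rho)+v,\qquad\text{where}\quad \mu:=\Big(1-\frac{v}{\tau^2}\Big)_+ . \tag{1}$$

It is of class $C^1$, with

$$\nabla_y\Theta_{\tau,\rho}=\mu^2\,\nabla_y f+\sigma\,\nabla_y v,\qquad\text{where}\quad \sigma:=1+\frac{2\mu\,(\rho-f)}{\tau^2}. \tag{2}$$

## 3 The algorithm and its convergence analysis

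We state NoBOA with stopping tolerance zero, as in the theorems of [5], so that it generates an infinite sequence. A radius $\delta$ lets us treat both ways of solving the subproblems at once. The choice $\delta=\infty$ is the setting of [5, Theorems 1 and 2], and $\delta<\infty$ is that of [5, Theorem 3].

---

**Algorithm 1:** NoBOA [5]

**Step 0.** Fix $\rho_1\ge0$, $\tau_1>0$, $M>0$, $\theta\in(0,1)$ and $\delta\in(0,\infty]$. Set $k=1$.

**Step 1.** Choose a feasible point $(x^k,y^k)$ of

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad\nabla_y\Theta_{\tau_k,\rho_k}(x,y)=0 \tag{P$_k$}$$

such that no feasible point at distance less than $\delta$ from it has a smaller value of $F$. Denote by $f_k$, $v_k$ and $\mu_k$ the values of $f$, $v$ and $(1-v/\tau_k^2)_+$ at $(x^k,y^k)$.

**Step 2.** Define $\tau_{k+1}>0$ by

$$\tau_{k+1}^2=\tau_k^2-(1-\theta)^2(\tau_k^2-v_k)_+=\tau_k^2\,\big[1-(1-\theta)^2\mu_k\big].$$

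**Step 3.** If $f_k\le\rho_k-M$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\rho_k+2\,[M+(f_k-\rho_k)_+]$.

**Step 4.** Increase $k$ by one and return to Step 1.

---

Hypotheses (A1)–(A3) are in force throughout this section. All the compactness we need comes from the first lemma.

**Lemma 1** *There are $r,\kappa>0$ such that*

$$\|y\|\le r+\frac{2r}{\kappa}\,v(x,y)\qquad\text{for all }x\in X,\ y\in\mathbb R^m. \tag{3}$$

**Proof** Take $r$ such that $\|y\|<r$ on $\mathcal S$. Then $v$ has a positive minimum $\kappa$ on the compact set $X\times\{\|y\|=r\}$. Only the case $\|y\|>r$ needs proof. In that case, with $\bar y:=y(x)$, some point $z=\bar y+t(y-\bar y)$ with $t\in(0,1)$ has norm $r$. Convexity gives $\kappa\le v(x,z)\le t\,v(x,y)$, and so

$$\|y\|\le r+\frac{\|z-\bar y\|}{t}\le r+\frac{2r}{\kappa}\,v(x,y). \qquad\square$$

The next lemma is the heart of the proof.

**Lemma 2** *Let $x\in X$ and $\nabla_y\Theta_{\tau,\rho}(x,y)=0$. Then $\mu(x,y)>0$, that is, $v(x,y)<\tau^2$. If moreover $f(x,y)\le\rho$, then*

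$$v(x,y)\le\mu(x,y)^2\,\big[\varphi(x)-f(x,y)\big]. \tag{4}$$

**Proof** Regard $\mu$ and $\sigma$ as constants, equal to their values at $(x,y)$. If $\mu=0$, then (2) gives $\nabla_yv(x,y)=0$. So $y$ minimizes the convex function $v(x,\cdot)$, whence $v(x,y)=0$ and $\mu=1$, a contradiction.

If $f(x,y)\le\rho$, then $\sigma\ge1$. By (2), $y$ is a stationary point, hence a minimizer, of the convex function $\mu^2f(x,\cdot)+\sigma v(x,\cdot)$. Comparing $y$ with $y(x)$, we get $\mu^2f(x,y)+\sigma v(x,y)\le\mu^2\varphi(x)$, which implies (4). $\square$

For $x\in X$, Lemma 1 shows that $\Theta_{\tau,\rho}(x,y)=v(x,y)$ when $\|y\|$ is large, and that this quantity tends to infinity with $\|y\|$. Thus $\Theta_{\tau,\rho}(x,\cdot)$ has a global minimizer, and the feasible set of (P$_k$) is nonempty. This set is closed, and it is bounded by Lemmas 2 and 1. Hence (P$_k$) has a global solution, and Step 1 can always be carried out.

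We now show that each feasible point of (P) can be approached by feasible points of the subproblems.

**Proposition 1** *Let $x\in X$, let $0<\tau_k\to0$, and let $\{\rho_k\}$ be any real sequence. Then there are points $z^k\to y(x)$ with $\nabla_y\Theta_{\tau_k,\rho_k}(x,z^k)=0$ for all $k$.*

**Proof** We omit the fixed argument $x$ and write $\bar y:=y(x)$. If $\bar y$ minimizes $f$ over $\mathbb R^m$, then $\nabla f(\bar y)=\nabla v(\bar y)=0$, and $z^k:=\bar y$ will do.

Otherwise, fix $w$ with $f(w)<f(\bar y)$. Necessarily $v(w)>0$. Let $z^k$ be a global minimizer of $\Theta_{\tau_k,\rho_k}$. It is stationary, so $v(z^k)<\tau_k^2$ by Lemma 2. For large $k$ we thus have $v(\bar y)=0\le v(z^k)<v(w)$, and the segment $[\bar y,w]$ contains a point $u^k$ with $v(u^k)=v(z^k)$. By (1),

$$0\le\Theta_{\tau_k,\rho_k}(u^k)-\Theta_{\tau_k,\rho_k}(z^k)=\Big(1-\frac{v(z^k)}{\tau_k^2}\Big)^2\big[f(u^k)-f(z^k)\big].$$

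Therefore $f(z^k)\le f(u^k)\le f(\bar y)$, the second inequality by convexity. The sequence $\{z^k\}$ is bounded by Lemma 1, and each of its limit points $z$ satisfies $v(z)=0$ and $f(z)\le f(\bar y)$. By (A3), $z=\bar y$. $\square$

These three facts give the main result.

**Theorem 1** *Assume (A1)–(A4), and consider any run of Algorithm 1.*

*(i) The sequence $\{(x^k,y^k)\}$ is bounded, $\rho_k$ is eventually constant, and $\tau_k\downarrow0$.*

*(ii) Every limit point $(x^*,y^*)$ of the iterates is feasible for (P).*

*(iii) Every such limit point satisfies $F(x^*,y^*)\le F(x,y)$ for all feasible points $(x,y)$ of (P) with $\|(x,y)-(x^*,y^*)\|<\delta$.*

**Proof** (i) The sequence $\{\tau_k\}$ is nonincreasing, so Lemma 2 gives $v_k<\tau_k^2\le\tau_1^2$. By Lemma 1 the iterates are bounded, and hence so is $\{f_k\}$. Step 3 changes $\rho_k$ only when $\rho_k<M+\sup_jf_j$, and then adds at least $2M$ to it. This can happen only finitely often. For all large $k$, therefore, $\rho_k$ is constant and $f_k\le\rho_k-M$, so that Lemma 2 yields

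$$0\le v_k\le\mu_k^2\,\big[\varphi(x^k)-f_k\big],\qquad\mu_k>0. \tag{5}$$

Suppose that $\tau_k$ has a positive limit. Then $\mu_k\to0$ by Step 2. Since the bracket in (5) is bounded, $v_k\to0$. But then $\mu_k=1-v_k/\tau_k^2\to1$, a contradiction.

(ii) We have $x^k\in X$ and $v_k<\tau_k^2\to0$, and (5) gives $f_k\le\varphi(x^k)$ for large $k$. Since $\varphi$ is continuous, passing to the limit gives $x^*\in X$, $v(x^*,y^*)=0$ and $f(x^*,y^*)\le\varphi(x^*)$. That is, $y^*\in\mathcal R(x^*)$.

(iii) Let $(x,y)$ be as stated, and take $z^k\to y$ from Proposition 1. The point $(x,z^k)$ is feasible for (P$_k$). For large $k$ in a subsequence along which $(x^k,y^k)\to(x^*,y^*)$, its distance from $(x^k,y^k)$ is less than $\delta$. Step 1 then gives $F(x^k,y^k)\le F(x,z^k)$, and we pass to the limit. $\square$

Theorem 1 contains the three theorems of [5].

- With $\delta=\infty$, every limit point solves (P) globally. This is [5, Theorem 2] without MFCQ.
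- With $\delta<\infty$, every limit point solves (P) locally. This is [5, Theorem 3] without MFCQ. Since $y(\cdot)$ is continuous, $x^*$ is also a local minimizer of $F(x,y(x))$ over $X$.
- The only assertion of [5, Theorem 1] not listed in (i)–(iii) is that $y^*$ satisfies the follower's Fritz John conditions. These hold at every minimizer of a $C^1$ problem with finitely many equality and inequality constraints [9], so they follow from (ii). A direct derivation is given in Proposition 2.

## 4 The role of the hypotheses

### 4.1 Discontinuous responses

Hypothesis (A4) is a standing assumption in [5], but the proofs of Theorems 1 and 2 there do not use it. Our argument also covers that situation, if one adds the usual normalization of penalty multipliers [10], as in [5, Lemma 3].

**Proposition 2** *Under (A1)–(A3) alone, parts (i) and (iii) of Theorem 1 remain true. Moreover, every limit point $(x^*,y^*)$ lies in $\mathcal S$, and $y^*$ satisfies the Fritz John conditions of the follower's problem at $x^*$. If MFCQ holds for that problem at $y^*$, then $y^*\in\mathcal R(x^*)$.*

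**Proof** Hypothesis (A4) was used only in part (ii), and $(x^*,y^*)\in\mathcal S$ follows from $x^k\in X$ and $v_k\to0$. Let $\sigma_k$ be the value of $\sigma$ at iteration $k$, so that $\sigma_k\ge1$ for large $k$. By (2), the $y$-gradients of $f$, $c^{\rm in}$ and $c^{\rm eq}$ at $(x^k,y^k)$ sum to zero with the weights

$$\big(\mu_k^2,\ \ 2\sigma_k\,c^{\rm in}(x^k,y^k)_+,\ \ 2\sigma_k\,c^{\rm eq}(x^k,y^k)\big).$$

This vector is nonzero, and its first two blocks are nonnegative. Along a subsequence converging to $(x^*,y^*)$, the inequalities that are inactive at the limit eventually have weight zero. Any limit point of the normalized weights along this subsequence is therefore a Fritz John multiplier. Under MFCQ its first entry is positive, so the KKT conditions hold, and convexity gives $y^*\in\mathcal R(x^*)$. $\square$

### 4.2 Three examples

In all three examples, $X=[0,1]$ and $\delta=\infty$.

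**Example 1 (a solution without multipliers).** Take [2, Example 2.2], also tested in [5, Sect. 4.3], with the added bound $x\le1$. Here $F=x$, and the follower minimizes $y_1$ subject to $y_1^2-y_2\le x$ and $y_1^2+y_2\le0$. Then $y(x)=(-\sqrt{x/2},\,-x/2)$, and (A1)–(A4) hold. At the unique solution, which is the origin, the follower has no KKT multiplier, so MFCQ fails. Theorem 1 nevertheless shows that the iterates converge to this solution.

**Example 2 (the shift may stay small).** Let $F=x+y^2$, $f=y^2+Lx$ and $c^{\rm in}=(y-1,\,-y-1)$, with $L>\rho_1\ge M$. Every iterate is $(0,0)$, so $\rho_k=\rho_1<\varphi(1)$ for all $k$, and [5, Proposition 1] does not apply at $x=1$. Nor does its construction. For $\tau^2<L-\rho_1$, the function $\Theta_{\tau,\rho_1}(1,\cdot)$ exceeds $\tau^2$ on $[-1,1]$ and equals $\tau^2$ at $1+\tau$, so its global minimizers stay away from $y(1)=0$. This explains the first case in the proof of our Proposition 1.

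**Example 3 ((A4) and MFCQ cannot both be dropped).** Let $F=x+(y+\tfrac12)^2$, $f=y$ and $c^{\rm in}=(-xy,\ y-1,\ -y-1)$. Then (A1)–(A3) hold, with $y(0)=-1$ and $y(x)=0$ for $x>0$. At $y=-\tfrac12$, formula (2) reads $\nabla_y\Theta_{\tau,\rho}=\mu^2-\sigma x^2$. This equals $1$ at $x=0$ and $-4\tau^2$ at $x=2\tau$, so it vanishes in between. Since $\tau_k\to0$ by Proposition 2, we get $F(x^k,y^k)\le2\tau_k$ for large $k$. The iterates thus converge to $(0,-\tfrac12)$, which is infeasible for (P).

## 5 Final remarks

The convergence theory of NoBOA has been reduced to a growth bound and two comparisons. The first comparison, with the follower's solution, makes the limit points feasible. The second, with a point of equal infeasibility, makes them optimal. Under (A1)–(A4), neither needs a constraint qualification. As in the theorems of [5], the follower's response must be unique, the subproblems must be solved exactly, and in the local case the radius $\delta$ must not depend on $k$.
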